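\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\xe}{\mathbf{x}_e}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Av}{A^{\mathrm{vir}}}
\newcommand{\Bv}{B^{\mathrm{vir}}}
\newcommand{\Ar}{A^{\mathrm{re}}}
\newcommand{\Br}{B^{\mathrm{re}}}

\title{Beyond the Greedy Benchmark: Minimax Regret for Adaptive Influence Maximization with Intermediary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brand runs one marketing campaign of $T$ rounds on a social network and pays one influencer per round. A user can be paid repeatedly, but passes the message on for free at most once. The influence probabilities are an unknown linear function of $d$ edge features. For subcritical networks, Wang, Xu and Truong (2019) give a learning algorithm with a guarantee of about $1-1/e$ times the optimal reward, less a term of order $\sqrt T$.

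We remove both the factor $1-1/e$ and the subcriticality assumption. Let $\sigma$ be the largest expected cascade size of a single seed. On every network, an algorithm that uses exact planning earns the full reward of the optimal adaptive policy, less $\tilde O(\sigma^{4/3}(dT)^{2/3})$. A lower bound matches this rate in all three parameters, up to logarithms, when $\sigma\ge7d$ and $T\ge\sigma d^2$. The exponent $2/3$ of $T$ is optimal even on subcritical networks. The key step is a stability theorem: although decisions are irreversible and their order matters, an arbitrary seed lowers the optimal value by only $O(\sigma\log 2\sigma)$. We also give a polynomial-time algorithm that attains the greedy factor on every network, with additive loss $\tilde O(d\sigma^{3/2}\sqrt T+d\sigma^3)$.
\end{abstract}

\section{Introduction}

A brand that hires influencers seldom knows in advance how far their posts will travel. It finds out by watching its own campaign. Each observation uses up budget, and it also uses up part of the audience: a user who has been reached earns the brand nothing more, and a user who has shared the content will not share it again unpaid. The brand cannot return the network to its initial condition once it has learned the parameters.

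\citet{WXT} model this situation as \emph{adaptive influence maximization with intermediary constraints}. Let $\OPT$ be the expected reward of the best adaptive policy that knows the influence probabilities $\bar w(e)=\xe^\top\theta$, and let $f_{on}^T$ be the reward of a learning algorithm. Their major result (Theorem~4) assumes that $p_{\max}l_{\max}<1$, where $p_{\max}$ is the largest influence probability and $l_{\max}$ the largest out-degree. With an $\alpha,\beta$-approximate greedy oracle, it gives\footnote{We use the exponent $\beta/\alpha$ from their introduction and their Theorem~3. Their Theorem~4 prints it as $\alpha/\beta$.}
\begin{equation}\label{eq:old}
\E f_{on}^T\ \ge\ (1-e^{-\beta/\alpha})\OPT-\tilde O\Big(\sqrt T\Big[\frac{l_{\max}^{3/2}(d+\|\theta\|)}{\rho^{5/2}\min_e\bar w(e)}+\sqrt d\,R\Big]\Big).
\end{equation}
Here $Re^{-\rho x}$ bounds the probability that a round activates more than $x$ new nodes. This guarantee gives up more than a third of $\OPT$, however long the campaign is.

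We show that none of this fraction has to be lost to learning, and we determine how much does. Let $\sigma$ be the largest expected number of nodes activated by one seed. Our main result, Theorem~\ref{thm:main}, holds on every network:
\begin{equation}\label{eq:new}
\E f_{on}^T\ \ge\ \OPT-\tilde O\big(\sigma^{4/3}(dT)^{2/3}\big).
\end{equation}
The hidden factor is polylogarithmic in $T$, $\sigma$, $l_{\max}$ and a bound on $\|\theta\|$. The algorithm does not need to know $\sigma$. If there are at least $T$ nodes and rewards are at least $r>0$, then $\OPT\ge rT$, so the ratio in \eqref{eq:new} tends to one as $T$ grows. Theorem~\ref{thm:lower} gives a matching lower bound. It also shows that regret of order $\sqrt T$ against $\OPT$ is impossible, even if $p_{\max}l_{\max}<1$.

The algorithm behind \eqref{eq:new} solves an offline instance exactly. The offline problem contains maximum coverage \citep{Feige}, so \eqref{eq:new} is a statistical guarantee and we make no claim about running time. With only the polynomial-time greedy oracle used in \eqref{eq:old}, Theorem~\ref{thm:greedy} gives, again on every network,
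\begin{equation}\label{eq:newgreedy}
\E f_{on}^T\ \ge\ (1-e^{-\beta/\alpha})\OPT-\tilde O\big(d\sigma^{3/2}\sqrt T+d\sigma^3\big).
\end{equation}
Where \eqref{eq:old} applies, we have $\sigma\le1/(1-p_{\max}l_{\max})$ and $\sigma\le(1+\log R)/\rho$. Thus \eqref{eq:newgreedy} also removes the factor $l_{\max}^{3/2}/\min_e\bar w(e)$.

\section{Problem Formulation}

We work in the model of \citet{WXT}, with the unit seeding costs used in their analysis. The network is a finite digraph $(\mathcal V,\mathcal E)$ without loops. Node $v$ has a known reward $\br(v)\in[0,1]$, and edge $e$ has influence probability $\bar w(e)$.

In each of $T\ge2$ rounds the agent seeds one node, possibly one it has seeded before. An independent cascade \citep{KKT} then runs from that node, with new edge realizations. The agent observes the realization of every remaining edge that leaves a node activated in the round. The nodes activated in the round, other than the seed, are its \emph{intermediaries}. After the round they become \emph{blocked}: their incoming edges are deleted permanently. A blocked node can still be seeded. The agent collects $\br(v)$ once for every node $v$ that is ever activated. The \emph{regret} of an algorithm is $\OPT-\E f_{on}^T$.

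\subsection{Limitations of existing regret bounds}

Most work on learning influence probabilities restores the network after every round. \citet{Wen} study linear edge features in that setting. \citet{WangChen} remove inverse probabilities from the regret by weighting each estimation error with the chance that the edge is observed. \citet{Liu} combine this idea with linear features and variance-weighted regression. We use these estimation ideas. The benchmark in these papers, however, is a sum of one-round optima, which an early mistake cannot change. Similarly, \citet{Gabillon} learn an adaptive policy over independent episodes.

Fewer papers treat a single campaign. \citet{Lagree} count each user once and choose among a fixed set of influencers, without modeling the edges. \citet{Huang} obtain $\sqrt T$ regret in a different diffusion model, formulated as a discounted Markov decision process. For the present model, \eqref{eq:old} is the best bound we know of. We know of no earlier sublinear upper bound, or lower bound, on the regret against $\OPT$.

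\subsection{Beyond the greedy benchmark}\label{sec:beyond}

To compete with $\OPT$, we must show that exploring does little damage to what can be achieved later. Theorem~1 of \citet{WXT} asserts that placing extra seeds in front of a seeding sequence never lowers its reward, when the successive realizations of every edge are held fixed. That would suffice, but it can fail on graphs with cycles.

Consider five nodes and the following edges, each shown with its successive realizations:
\[
(v,a):1,1\qquad (a,u):0,1\qquad (u,v):1\qquad (x,u):1\qquad (v,g):0,1 .
\]
The seeding sequence $(v,x)$ activates all five nodes, because in round two $v$ is an intermediary and reaches $g$. The sequence $(a,v,x)$ activates only four. Here $u$ is used up in the round in which $v$ is the seed, so the success of $(u,v)$ is wasted and $v$ never gets a second attempt at $g$.

We therefore do not use that theorem. In Section~\ref{sec:offline} we first give another coupling, which recovers the greedy guarantee of \citet{WXT}. We then show that wasted successes can be compensated with $O(\log2\sigma)$ extra seeds.

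\subsection{Notation and definitions}

For a node function $h$ and a node set $C$, write $h(C)=\sum_{v\in C}h(v)$. The symbol $\E_w$ denotes expectation under influence probabilities $w$.

\medskip\noindent\textbf{States:} A state is a pair $S=(A,B)$, where $A$ is the set of nodes activated so far and $B\subseteq A$ is the set of blocked nodes. Seeding $s$ activates a random set $C\ni s$, the \emph{cascade}, and leads to $S^+=(A\cup C,\,B\cup(C\setminus\{s\}))$. The state at the start of round $t$ is $S_t=(A_t,B_t)$, and $S_1=(\emptyset,\emptyset)$.

\medskip\noindent\textbf{Influence:} For $h\ge0$, let $I_w(s,h|S)=\E_wh(C)$ and $I_w^*(h|S)=\max_sI_w(s,h|S)$. Both are nondecreasing in $w$ and nonincreasing in $B$. Taking $h=\br\one_{\mathcal V\setminus A}$ gives the expected marginal gain $\Delta_w(s|S)$. We set
\[
\sigma=I^*_{\bar w}(\one|S_1)\ge1 .
\]
Under any $w\le\bar w$, a round has conditional expected gain at most $\sigma$.

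\medskip\noindent\textbf{Optimal value:} $J_k^w(S)$ is the largest expected final reward, including $\br(A)$, that can be obtained from $S$ in $k$ rounds under $w$. Thus $J_0^w(S)=\br(A)$ and $J_k^w(S)=\max_s\E_wJ_{k-1}^w(S^+)$. We have $\OPT=J_T^{\bar w}(S_1)\le\sigma T$.

\medskip\noindent\textbf{Lists:} A \emph{list} of $u$ contains each out-neighbor $v$ of $u$ in the original graph independently with probability $w(u,v)$. A round can be generated by giving each active node one list. The node activates those members of its list that are neither blocked nor already active in the round. Any way of supplying lists yields the correct transitions, provided that each list is independent of everything examined before it. The Bellman equation then bounds the reward of $k$ rounds by $J_k^w$, even if seeds are chosen using all previously examined lists.

\medskip\noindent\textbf{Trials:} A round can also be generated one edge at a time. By a fixed rule, pick an untested edge from an active node to an unblocked node that is not yet active in this round, and test it. We call such a test a \emph{trial}. Every success adds one node, so
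\begin{equation}\label{eq:trials}
\E_w\sum_{\text{trials }e}w(e)=\E_w|C|-1 .
\end{equation}

\medskip\noindent\textbf{Relays:} Let $v\notin B$ and $s\ne v$. The \emph{relay from $v$ avoiding $s$} runs a cascade from $v$ that may not enter $s$. All its nodes, including $v$, are added to both $A$ and $B$. A relay uses no budget. It describes the effect of one more successful trial at the end of a round with seed $s$.

\section{Offline Problem and Stability of the Optimal Value}\label{sec:offline}

In this section the influence probabilities are known. We begin with a single round and then turn to whole campaigns.

\subsection{Moments and perturbations of a cascade}

The first lemma is the tree-graph bound of \citet{AN}, for weighted digraphs. Its proof uses the inequality of \citet{BK}: with independent edges, the probability that increasing events occur on disjoint edge sets is at most the product of their probabilities.

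\begin{lemma}\label{lem:moments}
If $w\le\bar w$, $h\ge0$ and $k\ge2$, then the cascade of any seed at any state $S$ satisfies
\[
\E_w[h(C)^k]\le(2k-3)!!\;\sigma^{k-1}I_w^*(h|S)^k .
\]
\end{lemma}

\begin{proof}
Let $m_k$ be the maximum of the left side over seeds $s$. Suppose that $v_1,\dots,v_k\in C$. Let $z$ be their last common ancestor in a tree of successful edges that is rooted at $s$ and spans $C$. The indices can be split into two nonempty groups such that three events occur on disjoint edge sets: $s$ reaches $z$, $z$ reaches the first group, and $z$ reaches the second group.

Apply the van den Berg--Kesten inequality, multiply by $\prod_ih(v_i)$, and sum over the $v_i$, the splits and $z$. This gives $m_k\le\frac\sigma2\sum_{j=1}^{k-1}\binom kjm_jm_{k-j}$. The numbers $a_1=1$ and $a_k=(2k-3)!!$ satisfy $a_k=\frac12\sum_{j=1}^{k-1}\binom kja_ja_{k-j}$, so the claim follows by induction.
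\end{proof}

The second lemma is a form of the triggering-probability bound of \citet{WangChen} and \citet{Wen}. We need it for general functions of the state, and with an optional interruption.

\begin{lemma}\label{lem:perturb}
Fix a state $S$, a seed $s$ and influence probabilities $p,q$. Generate the round by trials under $p$, and let $Z=\sum_{\text{trials }e}|p(e)-q(e)|$.
\begin{enumerate}
\item[(a)] Let $F$ be a function of the state. Suppose that every relay under $q$, from every state, changes the expected value of $F$ by at most $M$ in absolute value. Then $|\E_pF(S^+)-\E_qF(S^+)|\le M\,\E_pZ$.
\item[(b)] Let $h\ge0$. Allow the sum defining $Z$ to be interrupted at a stopping time, with $C$ still denoting the complete cascade. Then
\[
I_q(s,h|S)\le I_p(s,h|S)+I_q^*(h|S)\;\E_p\big[Z+|C|\,\one\{\text{interrupted}\}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the conditional expectation of $F(S^+)$ in (a), or of $h(C)$ in (b), given the first $i$ trials, if the round were completed under $q$. Suppose that trial $i$ tests $e=(u,v)$. Under $p$, the conditional mean of $\Phi_i-\Phi_{i-1}$ is $(p(e)-q(e))\Gamma_i$, where $\Gamma_i$ is the difference between the values of $\Phi_i$ after a success and after a failure.

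The cascade does not depend on the order in which edges are examined. To evaluate $\Gamma_i$, we may therefore first complete the round under $q$ without $e$. If $v$ has been reached, then $e$ has no effect. Otherwise its success adds a relay from $v$ avoiding $s$. Hence $|\Gamma_i|\le M$ in (a), and $|\Gamma_i|\le I_q^*(h|S)$ in (b).

Now sum the increments. The initial value $\Phi_0$ is the expectation under $q$. Without interruption, the final value is $F(S^+)$ or $h(C)$. At an interruption at most $|C|$ nodes are active. Each of them, together with the nodes it reaches through untested edges, has expected weight at most $I_q^*(h|S)$. The final value is then at most $|C|\,I_q^*(h|S)$.
\end{proof}

\subsection{Linking the optimal policy to marginal gains}

The next inequality is the one needed for the greedy analysis of \citet{GK} and \citet{WXT}.

\begin{theorem}\label{thm:link}
For every policy and every round $t$, we have $\OPT\le\E\,\br(A_t)+T\,\E\max_s\Delta_{\bar w}(s|S_t)$.
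\end{theorem}

\begin{proof}
Draw an independent list $\xi_v$ for every node $v$. The given policy uses $\xi_v$ the first time $v$ is active, in either role, and fresh lists afterwards. A separate run of an optimal policy uses $\xi_v$ when $v$ is an intermediary, and fresh lists for its seeds. Each run has the correct law.

Condition on the first run, including its lists, up to the start of round $t$. For $v\in A_t$ we have $\xi_v\subseteq A_t$. For $v\notin A_t$ the lists $\xi_v$ are still independent, with their original laws.

In the optimal run, an intermediary in $A_t$ therefore activates only nodes of $A_t$. So a seed $s$ of that run reaches nodes outside $A_t$ only along paths that avoid $A_t$ after leaving $s$. The nodes after $s$ on such a path are unblocked in the optimal run, so neither run has examined their lists. Since $B_t\subseteq A_t$, the conditional expected reward that this round collects outside $A_t$ is at most $\Delta_{\bar w}(s|S_t)$. Sum over the $T$ rounds and add $\br(A_t)$.
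\end{proof}

\subsection{Stability of the optimal value}

We now prove the structural result on which \eqref{eq:new} rests. Part (a) will bound the cost of exploring. Part (b) will bound the cost of planning with inaccurate probabilities.

\begin{theorem}\label{thm:stable}
Let $w\le\bar w$ and $K=\sigma(8+2\log_2\sigma)$. Let $S$ be any state.
\begin{enumerate}
\item[(a)] If $S^+$ results from seeding any node, then $\E_wJ_{k-1}^w(S^+)\ge J_k^w(S)-K$ for all $k\ge1$.
\item[(b)] If $S^+$ results from any relay, then $|\E_wJ_k^w(S^+)-J_k^w(S)|\le K$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

The proof lets a real campaign imitate a virtual campaign that is played optimally. When the real campaign wastes a success, as in Section~\ref{sec:beyond}, it pays for the missing activation. That payment leaves a node that can cause another waste later. Seeding this node a few more times ensures that the chain of payments ends quickly.

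\begin{proof}
\emph{Step 1: the coupling.} Draw independent lists $\xi_v$ under $w$. The virtual campaign has state $(\Av,\Bv)$ and the real campaign has state $(\Ar,\Br)$. Both start at $S$. The virtual campaign uses $\xi_v$ when $v$ is an intermediary, and fresh lists for its seeds. Its decisions depend only on its own history, so it has the law of an ordinary campaign.

We maintain a set $D$, initially the blocked set of $S$. A real intermediary $v\notin D$ uses $\xi_v$ and joins $D$. A real intermediary already in $D$ uses a fresh list.

Call $z$ \emph{quiet} if its cascade, at the current real state, contains each node other than $z$ with probability at most $1/2$. A quiet node stays quiet, because $\Br$ only grows. We maintain four properties:
\begin{enumerate}
\item[(i)] $\Bv\cup\Br\subseteq D$ and $\Av\cup D\subseteq\Ar$;
\item[(ii)] $\xi_v$ has not been examined if $v\notin D$;
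\item[(iii)] $\xi_v\subseteq D$ for every $v\in D\setminus\Bv$;
\item[(iv)] $D\setminus\Br$ is empty or consists of one quiet node.
\end{enumerate}
They hold initially. By (ii), the real campaign will only use unexamined lists, so it has the correct transitions too.

\emph{Step 2: repairs.} Suppose that $D=\Br$ and $z\notin D$, that (i) and (ii) hold, and that the lists in (iii) lie in $D\cup\{z\}$. To \emph{repair} $z$, the real campaign seeds $z$ using the list $\xi_z$ and adds $z$ to $D$. It then seeds $z$ repeatedly, with fresh lists, until $z$ is quiet. Afterwards every member of a list used in these rounds is $z$ or lies in $\Br$. Hence (i)--(iv) hold, with $D\setminus\Br=\{z\}$.

After the first seeding, at most $2\sigma$ other nodes have probability above $1/2$ of being in the cascade of $z$. No node acquires this property later. A node keeps it through $j$ further seedings only if each of them misses it, which has probability at most $2^{-j}$. The conditional expected length of a repair is thus at most
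\begin{equation}\label{eq:repair}
1+\sum_{j\ge0}\min\{1,\,2\sigma2^{-j}\}\le4+\log_2\sigma .
\end{equation}

\emph{Step 3: joint rounds.} Suppose that (i)--(iv) hold and the virtual policy chooses $s$. Both campaigns seed $s$ with the same fresh list, and the real campaign goes first. After the real round, that list and all $\xi_v$ with $v\in D\setminus\Bv$ lie in $D\cup\{s\}$. So all intermediaries of the virtual round lie in $D$, and (i), (ii) and (iv) are preserved.

Property (iii) fails only if $s\notin D$ and, after both rounds, $s\in\xi_u$ for some $u\in D\setminus\Bv$. We call this event a \emph{leak}. By (iii), the node $u$ joined $D$ in the present round.

Let $z$ be the node in (iv) at the start of the round, if there is one. Generate the real round by postponing the list of $z$ for as long as possible. Let $C_0$ be the set of real intermediaries other than $z$ that are reached without this list. They were outside $D$, so they were virtually unblocked, and they use the same lists in both campaigns. All of them therefore become virtual intermediaries, and $u\notin C_0$.

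It follows that a leak requires $z$ to exist and to be a real intermediary in this round. It also requires a successful path from $z$ to $s$ through nodes that were not blocked in the real state, using only lists that are unexamined when $z$ draws its own. Since $z$ was quiet and $s$ was unblocked, such a path has conditional probability at most $1/2$.

After a leak we have $D=\Br$, and we repair $s$. If $z$ serves as an intermediary without a leak, then $D=\Br$ from then on, and no further leak occurs. A node is a real intermediary at most once. So each repair is followed by another with conditional probability at most $1/2$.

\emph{Step 4: conclusion.} We start the coupling in one of three ways.
\begin{itemize}
\item For (a), let $z$ be the seeded node. If $z\notin D$, we repair $z$. If $z\in D$, the real campaign seeds $z$ once with a fresh list. In both cases its first round leads to $S^+$.
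\item For the lower bound on $\E_wJ_k^w(S^+)$ in (b), the real campaign performs the relay from $v$ avoiding $s$. We then repair $s$ if $s\notin D$.
\item For the upper bound in (b), we repair $v$. The virtual campaign then performs the relay, which stays inside $D$ by (iii).
\end{itemize}
In each case (i)--(iv) hold. We now run $k$ joint rounds with an optimal virtual policy, repairing after every leak.

The real campaign uses $k+X$ rounds in total, for some random $X\ge0$. The expected number of repairs is at most two, so \eqref{eq:repair} gives $\E X\le K/\sigma$. (In case (a) with $z\in D$, there is no repair and $X=1$.) By (i), the real reward is at least the virtual reward. The real rounds after the first $k$ contribute at most $\sigma\E X\le K$ in expectation. Bounding the first $k$ real rounds by the Bellman equation gives, in the three cases,
\[
J_k^w(S)\le\E_wJ_{k-1}^w(S^+)+K,\qquad J_k^w(S)\le\E_wJ_k^w(S^+)+K,\qquad \E_wJ_k^w(S^+)\le J_k^w(S)+K.\qedhere
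\]
\end{proof}

\section{Online Learning Algorithms and Regret Analysis}

From now on $\bar w$ is unknown. As in \citet{Wen} and \citet{WXT}, it is linear in known edge features. We assume nothing about the graph.

\begin{assumption}\label{asp:linear}
We have $\bar w(e)=\xe^\top\theta$, where the features $\xe\in\mathbb R^d$ satisfy $\|\xe\|\le1$, and $\|\theta\|\le\theta_{\max}$ for a known $\theta_{\max}\ge1$.
\end{assumption}

We discard edges with $\xe=0$ and assume that $l_{\max}\ge1$. Write $\|x\|_{\bN}=\sqrt{x^\top\bN x}$, and set
\[
L=\log(5\,\theta_{\max}l_{\max}T^4),\qquad c=8\sqrt{dL}.
\]
Both of our algorithms use weighted least squares. Weighting by an optimistic variance follows \citet{Lattimore} and \citet{Liu}, and bounding that variance below by the uncertainty follows \citet{ZhouGu}. Let $\mathcal E_t^o$ be the set of edges observed in round $t$, and let $y_e^t$ be their realizations. At the start of round $t$, define
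\begin{equation}\label{eq:est}
\begin{gathered}
\bN_t=\theta_{\max}^{-2}\mathbf I+\sum_{i<t}\sum_{e\in\mathcal E_i^o}\frac{\xe\xe^\top}{\nu_i(e)},\qquad
\hat\theta_t=\bN_t^{-1}\sum_{i<t}\sum_{e\in\mathcal E_i^o}\frac{\xe y_e^i}{\nu_i(e)},\qquad
g_t(e)=2c\|\xe\|_{\bN_t^{-1}},\\
\ell_t(e)=\mathrm{Proj}_{[0,1]}\big(\xe^\top\hat\theta_t-\tfrac12g_t(e)\big),\qquad
\nu_t(e)=\ell_t(e)+g_t(e),\qquad
\lambda_t(e)=\frac{\|\xe\|^2_{\bN_t^{-1}}}{\nu_t(e)} .
\end{gathered}
\end{equation}
The interval $[\ell_t(e),\nu_t(e)]$ is a confidence interval for $\bar w(e)$. The \emph{leverage} $\lambda_t(e)$ measures how informative one more observation of $e$ would be. Let $h_t(v)$ be the total leverage of the remaining edges that leave $v$.

Algorithm~\ref{alg:plan} seeds the node with the most informative cascade until no cascade is very informative. It then plans optimally for the lower confidence bounds. Algorithm~\ref{alg:greedy} is the UCB-AIMI algorithm of \citet{WXT} with the estimates \eqref{eq:est}. It calls their $\alpha,\beta$-approximate greedy oracle, where $\alpha\ge1$. Given $w$ and $S$, the oracle returns a node $s$ that, with probability at least $\beta$, satisfies $\Delta_w(s|S)\ge\alpha^{-1}\max_v\Delta_w(v|S)$. For fixed $\alpha>1$ and $\beta<1$, it can be implemented in polynomial time by sampling.

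\begin{algorithm}[ht]
\caption{Explore, then plan}\label{alg:plan}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Compute \eqref{eq:est}, $\hat\sigma_t=I^*_{\ell_t}(\one|S_t)$ and $\hat Y_t=I^*_{\ell_t}(h_t|S_t)$
\If{$\hat\sigma_t\hat Y_t^3>dL/T^2$}
\State \emph{Explore:} seed a maximizer of $I_{\ell_t}(\cdot,h_t|S_t)$
\Else
\State \emph{Commit:} in rounds $t,\dots,T$, follow the Bellman-optimal policy for $\ell_t$; then stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Variance-weighted greedy}\label{alg:greedy}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Compute \eqref{eq:est} and $U_t=\min\{1,\nu_t\}$
\State Seed the node returned by the greedy oracle for $U_t$ and $S_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\subsubsection*{Nomenclature}

Let $s_t$ and $C_t$ be the seed and the cascade of round $t$. Let $Y_t=h_t(C_t)=\sum_{e\in\mathcal E_t^o}\lambda_t(e)$. Put $Q=T^3l_{\max}$. The \emph{good event} $\psi_t$ is that at most $Q$ edge observations were made before round $t$, and that $\|\hat\theta_i-\theta\|_{\bN_i}\le c$ for all $i\le t$.

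These events decrease in $t$, and $\psi_t$ is determined before round $t$. On $\psi_t$ we have $\ell_t\le\bar w\le\nu_t$. For the analysis, we keep updating \eqref{eq:est} after Algorithm~\ref{alg:plan} commits.

\subsubsection*{Auxiliary lemmas}

Lemma~\ref{lem:good} shows that the good event is likely and that the total leverage is small. The second part is the determinant argument of \citet{APS}.

\begin{lemma}\label{lem:good}
Suppose that $\sigma\le T$. For every seeding policy, $\pr(\psi_T)\ge1-2/T$ and
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\one\{\psi_t\}\min\{1,Y_t\}\le5dL .
\end{equation}
\end{lemma}

\begin{proof}
Since $\nu_t\ge g_t$, we have $\|\xe\|^2/\nu_t(e)\le\|\bN_t\|^{1/2}$. Hence $\|\bN_{t+1}\|^{1/2}\le\|\bN_t\|^{1/2}+|\mathcal E_t^o|/2$. As long as at most $Q$ observations have been made,
\begin{equation}\label{eq:sandwich}
\theta_{\max}^{-2}\mathbf I\preceq\bN_t\preceq Q^2\mathbf I .
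\end{equation}
On $\psi_t$ this gives $\log(\det\bN_t/\det\bN_1)\le2dL$. Also $\det\bN_{t+1}\ge(1+Y_t)\det\bN_t$ and $\min\{1,Y_t\}\le2\log(1+Y_t)$. Treating the last good round separately, we bound the sum in \eqref{eq:potential} by $4dL+1$.

The expected number of observations is at most $T\sigma l_{\max}$, so the number exceeds $Q$ with probability at most $1/T$. It remains to control $\hat\theta_t$. Let
\[
\zeta_t=\sum_{i<t}\sum_{e\in\mathcal E_i^o}\xe\,\frac{y_e^i-\bar w(e)}{\nu_i(e)} .
\]
Fix $a\in\mathbb R^d$, and reveal the observed edges one at a time, each after its source is activated. Suppose that $\psi_i$ holds and $\|a\|_{\bN_i}\le2c$. Then the increment of $a^\top\zeta$ due to an edge $e$ of round $i$ has conditional mean zero, absolute value at most one, and variance at most $(a^\top\xe)^2/\nu_i(e)$. We have $e^x\le1+x+x^2$ for $|x|\le1$. So $\exp(a^\top\zeta_t-\|a\|_{\bN_t}^2)$, stopped at the first round in which one of the two conditions fails, is a supermartingale. It ever exceeds $e^{dL}$ with probability at most $e^{-dL}$.

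Take a Euclidean $c/(16Q)$-net of the ball of radius $c\,\theta_{\max}/8$, with at most $(5\theta_{\max}Q)^d$ points. With probability at least $1-1/T$, none of the corresponding supermartingales exceeds $e^{dL}$. Assume this, and assume that there are at most $Q$ observations. We prove $\psi_t$ by induction on $t$.

Let $z=\|\zeta_t\|_{\bN_t^{-1}}$. Choose $a^*$ with $\|a^*\|_{\bN_t}=c/8$ and $\zeta_t^\top a^*=cz/8$. By \eqref{eq:sandwich}, some net point $a$ has $\|a-a^*\|_{\bN_t}\le c/16$. Then $\|a\|_{\bN_t}\le3c/16$, so its supermartingale was not stopped before round $t$. Therefore
\[
cz/16\le a^\top\zeta_t\le(3c/16)^2+dL ,
\]
which gives $z\le13c/16$. Finally, $\hat\theta_t-\theta=\bN_t^{-1}(\zeta_t-\theta_{\max}^{-2}\theta)$, so $\|\hat\theta_t-\theta\|_{\bN_t}\le z+1\le c$.
\end{proof}

We will convert leverage into estimation error as follows. If $p\ge\ell_t$, then $g_t^2=4c^2\lambda_t\nu_t\le4c^2\lambda_t(p+g_t)$ on every edge. Solving for $g_t$ gives
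\begin{equation}\label{eq:width}
g_t(e)\le2c\sqrt{\lambda_t(e)p(e)}+4c^2\lambda_t(e).
\end{equation}

The next two lemmas concern Algorithm~\ref{alg:plan}. For both, we put
\[
\epsilon=(\sigma d^2L^2/T)^{1/3}
\]
and assume that $\epsilon\le1/64$. In particular, $\sigma\le T$. Lemma~\ref{lem:explore} bounds the length of the exploration. The expected leverage of a seed could come from rare, very large cascades, which \eqref{eq:potential} does not control. The moment bound excludes this.

\begin{lemma}\label{lem:explore}
The expected number of exploration rounds is at most $7\epsilon T+2$.
\end{lemma}

\begin{proof}
Let $\mu=(dL/(\sigma T^2))^{1/3}$, so that $\sigma\mu\le1$ and $dL/\mu=\epsilon T$. Condition on a history in which $\psi_t$ holds and round $t$ explores. Since $\hat\sigma_t\le\sigma$, we have $\hat Y_t>\mu$.

Couple $C_t$ with a cascade $C'\subseteq C_t$ of the same seed under $\ell_t$. Let $X=\mu h_t(C')/\hat Y_t$, so that $X\le Y_t$. Then $\E X=\mu$, and Lemma~\ref{lem:moments} gives $\E X^2\le\sigma\mu^2\le\mu$. Since $\min\{1,x\}\ge x-x^2/4$, the conditional mean of $\min\{1,Y_t\}$ is at least $3\mu/4$.

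By \eqref{eq:potential}, the expected number of such rounds is at most $20dL/(3\mu)\le7\epsilon T$. The expected number of rounds in which $\psi_t$ fails is at most two.
\end{proof}

Lemma~\ref{lem:commit} shows that the stopping rule makes the model accurate for every policy, including the unknown optimal one.

\begin{lemma}\label{lem:commit}
Suppose that the algorithm commits in round $t$ and that $\psi_t$ holds. Then its conditional expected final reward is at least $J^{\bar w}_{T-t+1}(S_t)-80K\epsilon T$.
\end{lemma}

\begin{proof}
Drop the index $t$ from $\ell,g,h,\hat\sigma$ and $\hat Y$. The stopping rule and $1\le\hat\sigma\le\sigma$ give
\[
c^2\hat Y\le c^2\hat\sigma\hat Y\le64dL\,(\sigma^2dL/T^2)^{1/3}=64\epsilon^2 .
\]
Let $S$ be any state whose blocked set contains $B_t$. Fix any seed, and let $p\in\{\ell,\bar w\}$. The total leverage of the trials is at most $h(C)$. So \eqref{eq:trials}, \eqref{eq:width} and the Cauchy--Schwarz inequality give
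\begin{equation}\label{eq:errsum}
\E_p\sum_{\text{trials }e}g(e)\le2c\sqrt{I_p^*(\one|S)\,I_p^*(h|S)}+4c^2I_p^*(h|S).
\end{equation}
For $p=\ell$, the right side is at most $16\epsilon+256\epsilon^2\le1/2$. Apply Lemma~\ref{lem:perturb}(b) with $p=\ell$, $q=\bar w$ and no interruption. For every nonnegative node function it gives $I^*_{\bar w}\le I^*_\ell+\frac12I^*_{\bar w}$. Thus $I^*_{\bar w}(\one|S)\le2\hat\sigma$ and $I^*_{\bar w}(h|S)\le2\hat Y$. For $p=\bar w$, the right side of \eqref{eq:errsum} is therefore at most $32\epsilon+512\epsilon^2\le40\epsilon$.

Now apply Lemma~\ref{lem:perturb}(a) with $p=\bar w$, $q=\ell$ and $F=J_k^\ell$. Theorem~\ref{thm:stable}(b) allows $M=K$. For all $k$, all seeds and all such states $S$, we obtain
\[
\big|\E_{\bar w}J_k^\ell(S^+)-\E_\ell J_k^\ell(S^+)\big|\le40K\epsilon .
\]
Moreover $\E_\ell J_k^\ell(S^+)\le J_{k+1}^\ell(S)$, with equality for the seed that the algorithm chooses.

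We telescope over the remaining $m=T-t+1$ rounds, as in the simulation lemma of \citet{KS}. Along the policy that is optimal for $\bar w$, we get $J_m^{\bar w}(S_t)\le J_m^\ell(S_t)+40K\epsilon m$. Along the algorithm, we get an expected reward of at least $J_m^\ell(S_t)-40K\epsilon m$.
\end{proof}

\subsubsection*{Major results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:linear}, on every network, Algorithm~\ref{alg:plan} satisfies
\[
\E f_{on}^T\ \ge\ \OPT-180\,(4+\log_2\sigma)\,\sigma^{4/3}(dLT)^{2/3}.
\]
\end{theorem}

\begin{proof}
The subtracted term equals $90K\epsilon T$. If $\epsilon>1/64$, it exceeds $\sigma T\ge\OPT$, and there is nothing to prove. So assume that $\epsilon\le1/64$.

Let $\tau$ be the round in which the algorithm commits, with $\tau=T+1$ if it never does. By Theorem~\ref{thm:stable}(a), each exploration round lowers $J^{\bar w}_{T-t+1}(S_t)$ by at most $K$ in conditional expectation. Lemma~\ref{lem:explore} then gives
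\[
\E J^{\bar w}_{T-\tau+1}(S_\tau)\ge\OPT-K(7\epsilon T+2).
\]
If $\tau=T+1$, nothing more is lost. If $\tau\le T$ and $\psi_\tau$ holds, the further loss is at most $80K\epsilon T$ by Lemma~\ref{lem:commit}. The remaining case has probability at most $2/T$, and its conditional loss is at most $\sigma T$. The regret is therefore at most $87K\epsilon T+2K+2\sigma$. This is at most $90K\epsilon T$, because $\epsilon T\ge1$ and $K\ge8\sigma$.
\end{proof}

The same estimates yield the guarantee for the greedy algorithm.

\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{asp:linear}, on every network, Algorithm~\ref{alg:greedy} satisfies
\[
\E f_{on}^T\ \ge\ (1-e^{-\beta/\alpha})\OPT-O\big(dL\,\sigma^{3/2}\sqrt T+dL^2\sigma^3\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
We may assume that $\sigma\le T$ and $dL\le\sqrt T$, since otherwise $dL\sigma^{3/2}\sqrt T\ge\OPT$.

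In round $t$, let $Z_t$ be the sum of $g_t(e)$ over the trials, interrupted just before the first trial that would raise their total leverage above one. An interruption implies $Y_t>1$. Put
\[
G_t=\one\{\psi_t\}\big(Z_t+|C_t|\,\one\{Y_t>1\}\big),
\]
and let $\bar G_t$ be its conditional mean given the history and $s_t$.

Let $M_t=\max_s\Delta_{\bar w}(s|S_t)\le\sigma$ and $M_t'=\max_s\Delta_{U_t}(s|S_t)$. Suppose that $\psi_t$ holds and the oracle succeeds. Then $M_t'\ge M_t$. Lemma~\ref{lem:perturb}(b), with $p=\bar w$ and $q=U_t$, gives $\Delta_{\bar w}(s_t|S_t)\ge(1/\alpha-\bar G_t)M_t'$. Since gains are nonnegative,
\[
\Delta_{\bar w}(s_t|S_t)\ge(1/\alpha-\bar G_t)_+\,M_t\ge M_t/\alpha-\sigma\bar G_t .
\]
Write $f_t=\E\,\br(A_t)$. Theorem~\ref{thm:link} and Lemma~\ref{lem:good} now yield
\[
f_{t+1}-f_t\ge\frac{\beta}{\alpha T}(\OPT-f_t)-\frac{2\sigma}T-\sigma\E G_t .
\]
Unrolling the recursion gives $\E f_{on}^T\ge(1-e^{-\beta/\alpha})\OPT-2\sigma-\sigma\sum_t\E G_t$.

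By \eqref{eq:potential}, the trials counted in the $Z_t$ of good rounds have total leverage at most $5dL$. So \eqref{eq:trials}, \eqref{eq:width} and the Cauchy--Schwarz inequality give
\[
\E\sum_t\one\{\psi_t\}Z_t\le2c\sqrt{5dL\,\sigma T}+20c^2dL=O(dL\sqrt{\sigma T}).
\]
Also by \eqref{eq:potential}, at most $5dL$ good rounds have $Y_t>1$. Lemma~\ref{lem:moments} gives $\E|C_t|^k\le(k\sigma^2)^k$. With $k=1+\lceil\log T\rceil$, we get $\E\max_t|C_t|\le T^{1/k}k\sigma^2=O(L\sigma^2)$. Hence $\sum_t\E G_t=O(dL\sqrt{\sigma T}+dL^2\sigma^2)$.
\end{proof}

\section{Lower Bounds}

The rate $T^{2/3}$ arises because two good seeding plans can be bad when mixed. A learner that abandons a plan loses part of every round it has spent on it. The same exponent appears in bandits with switching costs \citep{Dekel}. Here no switching cost is imposed, and the loss comes from overlapping audiences.

\begin{theorem}\label{thm:lower}
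There is an absolute constant $c_0>0$ such that the following holds for every learning algorithm, regardless of its running time. All instances have unit rewards and satisfy Assumption~\ref{asp:linear} with $\theta_{\max}=2$.
\begin{enumerate}
\item[(a)] If $d\ge2$, $\sigma_0\ge7d$ and $T\ge\sigma_0d^2$, then the regret is at least $c_0\sigma_0^{4/3}(dT)^{2/3}$ on some acyclic instance with $\sigma\le\sigma_0$ and $l_{\max}\le3d$.
\item[(b)] For all sufficiently large $T$, the regret is at least $c_0T^{2/3}$ on some instance with $d=2$, $\sigma\le2$, $l_{\max}=4T$ and $p_{\max}l_{\max}\le1/2$.
\end{enumerate}
\end{theorem}

On both classes $L=O(\log T)$, so Theorem~\ref{thm:main} is optimal there up to logarithmic factors. The networks in (a) have size exponential in $d$ and $\sigma_0$, which does not affect the upper bound. We do not determine the optimal dependence on $d$ when $d>\sigma_0/7$.

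Part (b) is proved in Appendix~\ref{apd:sub}. For part (a) we use Assouad's hypercube method together with an expander. By Theorem~1.1 of \citet{MSS}, there is a $3$-regular bipartite multigraph $\mathcal H$, with sides $\{+1\}\times[T]$ and $\{-1\}\times[T]$, whose nontrivial eigenvalues have absolute value at most $2\sqrt2$. Take sets of sizes $a$ and $T-a$ on opposite sides. The components of their indicator vectors orthogonal to the constant vector both have squared norm $a(T-a)/T$. So the number of edges between the two sets is at least
\begin{equation}\label{eq:mixing}
(3-2\sqrt2)\,\frac{a(T-a)}T\ \ge\ \frac{a(T-a)}{6T}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Set
\[
n=d-1,\quad q=\Big\lfloor\frac{\sigma_0}{7n}\Big\rfloor,\quad H=nq,\quad t_*=(Hn^2T^2)^{1/3},\quad t_0=\lceil t_*\rceil,\quad\delta=\frac{n}{10\sqrt{Ht_0}} .
\]
Then $\sigma_0/14\le H\le\sigma_0/7$ and $Hn^2\le t_0\le T$. In particular, $\delta\le1/(10H)$.

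\emph{The network.} For each $j\in[n]$ and each edge $e$ of $\mathcal H$, create a directed path $P_{j,e}$ on $q$ nodes. For each $u\in\{\pm1\}^n$ and $i\in[T]$, create a \emph{root} $(u,i)$. It has an edge to the first node of $P_{j,e}$ whenever $(u_j,i)$ is an endpoint of $e$. All edges so far have probability one and feature $(1,0)$.

Each root $(u,i)$ is also the top of its own complete binary out-tree of depth $H$, whose edges have feature $(1/2,\,u/(2\sqrt n))$. The parameter is $\theta=(1,\delta\omega/\sqrt n)$, for an unknown $\omega\in\{\pm1\}^n$. The edges of the tree thus have probability $(1+\delta\langle u,\omega\rangle/n)/2$.

Let $\phi(x)=\sum_{k=0}^H(1+x)^k$. For $|x|\le\delta$ we have $\phi(x)\le4H$ and $\phi'(x)\ge H^2/4$. A seed reaches at most $3H$ path nodes, so $\sigma\le7H\le\sigma_0$. Also $l_{\max}=3n+2\le3d$. Seeding $(\omega,1),\dots,(\omega,T)$ covers every path, so
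\[
\OPT\ge3HT+T\phi(\delta).
\]

\emph{The loss of a policy.} We may assume that the policy uses all $T$ rounds. Label each tree node with its root. Label each path node with a fixed root that points to its path. Let $W_j$ be the number of rounds whose seed has a label $(u,i)$ with $u_j\ne\omega_j$.

Suppose that the label of a seed disagrees with $\omega$ in $k$ coordinates. Then the expected number of tree nodes it activates is at most $\phi(\delta-2\delta k/n)\le\phi(\delta)-qH\delta k/2$.

The path $P_{j,e}$ is touched only if $(u_j,i)$ is an endpoint of $e$ for the label $(u,i)$ of some seed. For fixed $j$, at least $W_j$ vertices on side $\omega_j$ of $\mathcal H$ are not of this form, and neither are at least $T-W_j$ vertices on the other side. By \eqref{eq:mixing}, the regret is at least
\begin{equation}\label{eq:loss}
q\sum_{j=1}^n\E\Big[\frac{W_j(T-W_j)}{6T}+\frac{H\delta W_j}2\Big].
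\end{equation}
If $t_0/2\le W_j\le T/2$, the bracket is at least $t_0/24$. If $W_j>T/2$, it is at least $H\delta T/4\ge t_*/(40\sqrt2)$. So it is at least $t_*/57$ whenever $W_j\ge t_0/2$.

\emph{Early mistakes are unavoidable.} Flipping $\omega_j$ changes the probability of each tree edge by $\delta/n$. One observation of such an edge therefore contributes at most $5\delta^2/n^2$ to the Kullback--Leibler divergence. A round observes at most $8H$ tree edges in expectation. By the chain rule, the divergence between the two laws of the first $t_0$ rounds is at most $40t_0H\delta^2/n^2=0.4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Apply this to the event that at least half of the first $t_0$ labels have $u_j=1$. For uniformly random $\omega$, it shows that $\pr(W_j\ge t_0/2)\ge1/4$. The average of \eqref{eq:loss} over $\omega$ is then at least $Ht_*/228=H^{4/3}(nT)^{2/3}/228$. Since $H\ge\sigma_0/14$ and $n\ge d/2$, the claim follows.
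\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\bibitem[Aizenman and Newman(1984)]{AN} Aizenman M, Newman CM (1984) Tree graph inequalities and critical behavior in percolation models. \emph{J. Statist. Phys.} 36:107--143.
\bibitem[Dekel et~al.(2014)]{Dekel} Dekel O, Ding J, Koren T, Peres Y (2014) Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}. arXiv:1310.2997.
\bibitem[Feige(1998)]{Feige} Feige U (1998) A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45:634--652.
\bibitem[Gabillon et~al.(2013)]{Gabillon} Gabillon V, Kveton B, Wen Z, Eriksson B, Muthukrishnan S (2013) Adaptive submodular maximization in bandit setting. \emph{NeurIPS}.
\bibitem[Golovin and Krause(2011)]{GK} Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{J. Artificial Intelligence Res.} 42:427--486.
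\bibitem[Huang et~al.(2022)]{Huang} Huang K, Wu Y, Zhang X, Tu S, Wu Q, Wang M, Wang H (2022) Provably efficient reinforcement learning for online adaptive influence maximization. arXiv:2206.14846.
\bibitem[Kearns and Singh(2002)]{KS} Kearns M, Singh S (2002) Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49:209--232.
\bibitem[Kempe et~al.(2003)]{KKT} Kempe D, Kleinberg J, Tardos \'E (2003) Maximizing the spread of influence through a social network. \emph{KDD}.
\bibitem[Lagr\'ee et~al.(2017)]{Lagree} Lagr\'ee P, Capp\'e O, Cautis B, Maniu S (2017) Algorithms for online influencer marketing. arXiv:1702.05354.
\bibitem[Lattimore et~al.(2015)]{Lattimore} Lattimore T, Crammer K, Szepesv\'ari C (2015) Linear multi-resource allocation with semi-bandit feedback. \emph{NeurIPS}.
\bibitem[Liu et~al.(2023)]{Liu} Liu X, Zuo J, Wang S, Lui JCS, Hajiesmaili M, Wierman A, Chen W (2023) Contextual combinatorial bandits with probabilistically triggered arms. \emph{ICML}. arXiv:2303.17110.
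\bibitem[Marcus et~al.(2015)]{MSS} Marcus AW, Spielman DA, Srivastava N (2015) Interlacing families IV: Bipartite Ramanujan graphs of all sizes. \emph{FOCS}. arXiv:1505.08010.
\bibitem[van den Berg and Kesten(1985)]{BK} van den Berg J, Kesten H (1985) Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22:556--569.
\bibitem[Wang and Chen(2017)]{WangChen} Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NeurIPS}.
\bibitem[Wang et~al.(2019)]{WXT} Wang S, Xu Z, Truong VA (2019) Beyond adaptive submodularity: Adaptive influence maximization with intermediary constraints. arXiv:1911.02986.
\bibitem[Wen et~al.(2017)]{Wen} Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under independent cascade model with semi-bandit feedback. \emph{NeurIPS}.
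\bibitem[Zhou and Gu(2022)]{ZhouGu} Zhou D, Gu Q (2022) Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section{Lower Bound on Subcritical Networks}\label{apd:sub}

We prove Theorem~\ref{thm:lower}(b). Let $\eta\le1/6$ be a sufficiently small positive absolute constant. The constants in $O(\cdot)$ do not depend on $\eta$, $\delta$ or $T$.

\paragraph{The network.} Let $n=2T$, $p=\eta/n$ and $0<\delta\le1/4$. The \emph{core} has two sides $P_+$ and $P_-$, with $n$ nodes each. Every pair of nodes on opposite sides is joined in both directions by edges of probability $p$. Each node of $P_\pm$ also points to $n$ private leaves, with probability $p(1\pm\omega\delta)$, where $\omega\in\{\pm1\}$ is unknown. The features are $(p,0)$ and $(p,\pm p)$, and $\theta=(1,\omega\delta)$. Thus $l_{\max}=4T$, $p_{\max}l_{\max}\le3\eta\le1/2$ and $\sigma\le2$.

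A round has \emph{type} $\pm$ if its seed is a node of $P_\pm$ that has not been activated before, and type $0$ otherwise. Let $W$ be the number of rounds whose type is not $\omega$. We will show that every policy has regret at least
\begin{equation}\label{eq:subloss}
\eta\,\E\Big[\frac{W(T-W)}{4T}+\delta W\Big]-O(\sqrt T).
\end{equation}
By symmetry, it suffices to prove this for $\omega=+1$.

\paragraph{One round.} Let $y=(a_+,a_-,b_+,b_-)$ count the activated and the blocked nodes on the two sides. For a round of type $+$, let $F(y)$ be the expected increment of $y$. Let $G(y)$ be the expected number of newly activated core nodes, plus the expected number of leaves on the lists drawn in the round. Both depend only on $y$. The expected gain of the round is at most $G(y)$, and $G(y)\ge1+\eta$.

By counting paths, the seed reaches a given node of $P_-$ with probability $O(p)$. It reaches a given other node of $P_+$ with probability $O(\eta p)$. Marking a node as activated, or blocking it, matters only if it is reached, and then changes the counts by $O(1)$ in expectation. Consequently:
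\begin{itemize}
\item a unit change in any coordinate of $y$ changes $F$ and $G$ by $O(p)$;
\item a unit change in $a_+$ changes $G$ by $O(\eta p)$;
\item a unit increase in $a_-$ lowers $G$ by at least $p$, because of the direct edge from the seed.
\end{itemize}
Any two points of the domain $\{0\le b_\pm\le a_\pm\le n,\ a_+<n\}$ are joined, within the domain, by unit steps that are monotone in each coordinate. So these bounds can be summed.

\paragraph{Comparison with a pure policy.} Let $y_t$ be the count vector of the given policy at the start of round $t$. Let $y_t^\circ$ be that of an independent run that plays only rounds of type $+$, and stops if none is available. In this pure run, a core node draws at most two lists, and two lists share $O(np^2)$ leaves in expectation. Its expected reward is therefore at least $\E\sum_tG(y_t^\circ)-O(1)$.

Write each of the two processes as the sum of its conditional expected increments and a martingale. Let $\Xi$ be the largest norm attained by either martingale. By Lemma~\ref{lem:moments}, the increments have bounded second moments, so Doob's inequality gives $\E\Xi=O(\sqrt T)$.

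Suppose first that $\Xi<T/2$. Then the pure run activates at most $(1+O(\eta))T+\Xi<n$ nodes of $P_+$, so it does not stop early. Let $n_+(t),n_-(t),n_0(t)$ count the rounds of each type before round $t$, and let $k_t=n_-(t)+n_0(t)$. With $\mathbf e_1,\mathbf e_2$ the first two unit vectors, the expected increments in rounds of type $+$, $-$ and $0$ are $\mathbf e_1+O(\eta)$, $\mathbf e_2+O(\eta)$ and $O(\eta)$. In rounds of type $+$, we use the bound on the changes of $F$ and $pT\le\eta$. We obtain
\[
y_t-y_t^\circ=n_-(t)\,\mathbf e_2-k_t\,\mathbf e_1+O\Big(\eta k_t+\Xi+\eta\max_{i\le t}\|y_i-y_i^\circ\|\Big).
\]
For small $\eta$, this implies that the maximum is $O(k_t+\Xi)$, so the error term is $O(\eta k_t+\Xi)$. The three bounds on $G$ now give, in a round of type $+$,
\[
G(y_t)\le G(y_t^\circ)-p\,n_-(t)+O(p)(\eta k_t+\Xi)\le G(y_t^\circ)-\tfrac p2\,n_-(t)+O(p)(\eta\,n_0(t)+\Xi).
\]

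For a round of type $-$, let $\bar y_t$ be $y_t$ with the sides exchanged. The core dynamics are symmetric, so the last inequality holds for $G(\bar y_t)$, with $n_+(t)$ in place of $n_-(t)$. In such a round, at least one node of $P_-$ is active, and $O(\eta)$ nodes of $P_+$ are active in expectation. The expected gain is therefore at most $G(\bar y_t)-2\eta\delta(1-O(\eta))\le G(\bar y_t)-\eta\delta$. Finally, a round of type $0$ has expected gain at most $1\le G(y_t^\circ)-\eta$.

Sum over the rounds, and write $n_+,n_-,n_0$ for the totals. Each pair consisting of a round of type $+$ and a round of type $-$ is counted once. For small $\eta$,
\[
\sum_tG(y_t^\circ)-\sum_t\Delta_{\bar w}(s_t|S_t)\ \ge\ \frac p2\,n_+n_-+\eta\delta\,n_-+\frac\eta2\,n_0-O(\Xi).
\]
This also holds when $\Xi\ge T/2$, because every other term is $O(T)$. Since $pn_+/2\le\eta/4$ and $\delta\le1/4$, the right side is at least $\frac p2n_+W+\eta\delta W-O(\Xi)$, where $W=n_-+n_0=T-n_+$. Taking expectations proves \eqref{eq:subloss}.

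\paragraph{Testing.} A round observes at most $2n$ leaf edges in expectation. Each observation contributes $O(p\delta^2)$ to the Kullback--Leibler divergence between $\omega=+1$ and $\omega=-1$. Let $t_0=\lceil T^{2/3}\rceil$ and $\delta=c_1/\sqrt{t_0}$, for a small absolute constant $c_1>0$. Then the two laws of the first $t_0$ rounds are within total variation distance $1/2$.

Consider the event that at least half of these rounds have type $+$. It shows that $\pr(W\ge t_0/2)\ge1/4$ for one of the two values of $\omega$. For that value, \eqref{eq:subloss} is at least
\[
\frac\eta4\min\Big\{\frac{t_0}{16},\ \frac{\delta T}2\Big\}-O(\sqrt T),
\]
which is at least $c_0T^{2/3}$ for a suitable $c_0>0$ and all large $T$. \qed

\end{document}
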